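# Bounded-horizon reachability of semialgebraic plants is decidable for almost all wide, deep sigmoid controllers

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact verification of sigmoid networks with several hidden layers is decidable if Schanuel's conjecture holds. This paper removes the conjecture for almost all weights of a sufficiently wide network, and does so in closed loop. Fix $n$ and an architecture with $q$ outputs, at least two hidden layers, and at least $2(n+q)+1$ neurons per hidden layer. Consider compact, finitely branching semialgebraic plants with closed transition relations and initial sets of dimension at most $n$. We give an algorithm that reads approximations of the weights and, for all weights outside a single null set, decides bounded-horizon reachability of closed semialgebraic sets for all such plants. The horizon and the number of state variables are arbitrary, and the admissible weights include a dense set of computable vectors. The main step is a transversality theorem that remains valid when the network is evaluated many more times than it has weights. The second hidden layer matters: for almost every network with one hidden layer, the same problem is at least as hard as zero testing for expressions built from rationals, $+$, $\times$ and $2^x$.

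## 1 Introduction

Deep neural networks (DNNs) are used as feedback controllers, which raises the question of whether the safety of the resulting systems can be decided. For a single evaluation of a piecewise-linear network, the answer is yes [14]. For sigmoid and tanh networks, the question leads to transcendental number theory.

Ivanov, Weimer, Alur, Pappas and Lee [12] made this connection in their work on Verisig. They showed that DNN reachability is decidable under Schanuel's conjecture. For one hidden layer and interval inputs, they obtained decidability without the conjecture, after an arbitrarily small change of the data. They noted that this argument does not extend to deeper networks. Both results concern the network in isolation, although their goal was to verify the closed loop. Isac et al. [11] later showed that, for networks mixing sigmoids with certain other activations, verification is equivalent to Tarski's open problem on the real exponential field.

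The obstacle is a borderline instance, in which a trajectory meets the unsafe set only because of an exact coincidence among exponentials. Numerical methods cannot confirm such a coincidence. One might hope that generic weights rule it out, but the usual argument, based on Sard's theorem, needs the weights to move all network outputs along a trajectory independently. This is impossible once the horizon exceeds the number of weights. In fact the hope is false for one hidden layer.

This paper shows that it is true with two or more hidden layers. The width has to be at least linear in the dimension of the initial set and the number of control inputs. It does not have to grow with the horizon or with the size of the plant.

The paper makes three contributions:

1. We prove that, for almost all weights of such a network, the graph of any number of evaluations is transverse to the semialgebraic constraints that a finitely branching plant can impose (Theorem 1).
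2. We deduce that, for almost all weights, bounded-horizon reachability of closed semialgebraic sets is decidable from approximations of the weights, with no conjecture. This holds simultaneously for all plants in Definition 1 whose initial sets meet the dimension bound. Every answer is also stable under small continuous perturbations of the controller (Theorem 2).
3. We show that, for almost every network with one hidden layer, the closed-loop problem contains a zero-testing problem for which we know no unconditional algorithm (Proposition 1).

These results do not settle the problem for every rational weight vector, and they give no bound on running time.

Section 2 defines the problem. Section 3 proves the decidability and hardness results, using the transversality theorem proved in Section 4. Section 5 revisits the Verisig case studies, Section 6 compares our results with earlier work, and Section 7 concludes.

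## 2 Problem Formulation

This section describes the plant, the controller and the verification question. Unless stated otherwise, semialgebraic sets and maps are given by formulas with rational coefficients. We use Tarski's decision procedure [19] and standard facts about semialgebraic dimension [3].

### 2.1 Plant Model

**Definition 1 (Plant).** A plant is a tuple $(X,X_0,g,\Delta)$ of semialgebraic objects, where

- $X$ is a compact state space, in any number of variables;
- $X_0\subseteq X$ is a closed set of initial states;
- $g:X\to\mathbb R^p$ is a continuous measurement map;
- $\Delta\subseteq X\times\mathbb R^q\times X$ is a closed transition relation, such that each pair $(x,u)$ has finitely many successors, possibly none.

Discrete modes, clocks and memory can be stored in the state. Thus the definition covers discrete-time hybrid systems with closed, possibly overlapping guards. It also covers disturbances with finitely many values, and unknown constant parameters, which count toward $\dim X_0$. It excludes a new continuous disturbance at each step.

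### 2.2 DNN Controller Model

A *controller* is a continuous map $h:\mathbb R^p\to\mathbb R^q$. A DNN controller has $\ell$ fully connected hidden layers of widths $N_1,\dots,N_\ell$. Neuron $\nu$ receives the output $v$ of the previous layer and returns

$$s_\nu=\sigma(w_\nu\cdot v+b_\nu),\qquad \sigma(a)=\frac{1}{1+e^{-a}}.$$

We call the neurons of layer $\ell$ *top* neurons and the others *lower* neurons. The output of the network is

$$c_0+\sum_{\nu\text{ top}}c_\nu s_\nu,\qquad c_0,c_\nu\in\mathbb R^q.$$

We collect all weights and biases in $\theta\in\mathbb R^D$ and write $h_\theta$ for the network.

**Definition 2.** An architecture is *$n$-wide* if $\ell\ge2$, $N_j\ge 2n+2$ for $j<\ell$, and $N_\ell\ge 2n+2q+1$.

Since $\tanh a=2\sigma(2a)-1$, an invertible rational linear change of $\theta$ turns a tanh network into a sigmoid network. All our results therefore hold for tanh as well.

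### 2.3 Problem Statement

An *instance* consists of a plant, a closed semialgebraic set $U\subseteq X$ of unsafe states, and a horizon $T\in\mathbb N$. Its *dimension* is $\dim X_0$. A *bad run* is a sequence $x(0),u(0),x(1),\dots,x(\tau)$ such that $\tau\le T$, $x(0)\in X_0$, $x(\tau)\in U$, and $(x(t),u(t),x(t+1))\in\Delta$ for $t<\tau$.

**Problem 1.** Given an instance, decide whether the controller $h$ is *unsafe*, that is, whether some bad run satisfies $u(t)=h(g(x(t)))$ for all $t<\tau$.

Reachability for the DNN alone, with a compact input set and a closed target, is a special case with $T=1$ and dimension at most $p$.

**Approach.** We search in parallel for a certificate of safety and a certificate of violation. Compactness supplies the first whenever $h$ is safe. The difficulty is to show that, for almost all weights, the second exists whenever $h_\theta$ is unsafe.

## 3 On the Decidability of Closed-Loop Reachability

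We first treat $n$-wide networks, and then show what changes with one hidden layer.

### 3.1 DNNs with multiple hidden layers

The plant interacts with the controller through a list of queries and answers $z=(y_1,u_1,\dots,y_k,u_k)$. For $y=(y_1,\dots,y_k)$, write

$$\Gamma_h(y)=(y_1,h(y_1),\dots,y_k,h(y_k)).$$

**Definition 3.** A semialgebraic set $S\subseteq(\mathbb R^p\times\mathbb R^q)^k$ is *$n$-causal* if

- $y_1,\dots,y_k$ are pairwise distinct at every point of $S$;
- for each $j\le k$, the projection of $S$ to $(y_1,u_1,\dots,y_{j-1},u_{j-1},y_j)$ has dimension at most $n+(j-1)q$.

Semialgebraic subsets of $n$-causal sets are $n$-causal.

**Lemma 1.** *From an instance of dimension at most $n$ with $X_0\cap U=\emptyset$, one can compute $n$-causal sets $S_k\subseteq(\mathbb R^p\times\mathbb R^q)^k$, $1\le k\le T$, such that a controller $h$ is unsafe if and only if $\Gamma_h(y)\in S_k$ for some $k$ and $y$.*

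*Proof.* Consider the bad runs in which equal measurements receive equal controls. For each such run, list the pairs $(g(x(t)),u(t))$ in order of first appearance, without repetitions. Let $S_k$ be the set of lists of length $k$. It is computable by quantifier elimination, its queries are distinct, and it characterizes the unsafe controllers as claimed.

Every step before the $j$th new query uses one of the answers $u_1,\dots,u_{j-1}$. By finite branching, $x(0)$ and these answers leave finitely many possibilities for $y_1,\dots,y_j$. The set of possible tuples $(x(0),y_1,u_1,\dots,u_{j-1},y_j)$ therefore projects with finite fibers into $X_0\times\mathbb R^{(j-1)q}$. This gives the dimension bound. ∎

A *piece* is a set

$$M=\{z: P_1(z)=\dots=P_m(z)=0,\ Q_1(z)>0,\dots,Q_{m'}(z)>0\},$$

where the $P_j$ and $Q_j$ are polynomials and the gradients of the $P_j$ are linearly independent at every point of $M$. We write $P=(P_1,\dots,P_m)$. The next lemma is a standard form of stratification.

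**Lemma 2.** *Every semialgebraic set $S$ over $\mathbb Q$ is a finite union of pieces over $\mathbb Q$.*

*Proof.* We prove this for $S\cap V$ by Noetherian induction on the $\mathbb Q$-variety $V$. We may assume that $V$ is irreducible, with prime ideal $\mathfrak p$. By generic smoothness, there are $P_1,\dots,P_m\in\mathfrak p$ and $Q\notin\mathfrak p$ such that, where $Q\ne0$, the $P_j$ define $V$ and have independent gradients on it.

Take a quantifier-free description of $S$, and multiply $Q$ by those of its polynomials that are not in $\mathfrak p$. The others vanish on $V$. Splitting by signs writes $S\cap V\cap\{Q\ne0\}$ as a finite union of pieces. The induction hypothesis covers $S\cap V\cap\{Q=0\}$. ∎

**Theorem 1 (Transversality).** *Fix an $n$-wide architecture. Let $k\ge1$ be arbitrary, and let $M\subseteq(\mathbb R^p\times\mathbb R^q)^k$ be an $n$-causal piece, with real coefficients. Then the set*

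$$B_M=\{\theta:\ \text{for some }y,\ \ \Gamma_{h_\theta}(y)\in M\ \text{ and }\ \operatorname{rank}\,(P\circ\Gamma_{h_\theta})'(y)<m\}$$

*has Lebesgue measure zero.*

In particular, if $\dim M<kq$, then $m>kp$ and almost every network misses $M$ altogether. The proof is in Section 4.

The set $B_M$ is definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$. We use two properties of this structure [5, 6]. Definable sets and functions admit finite analytic cell decompositions, and definable families of nonempty sets admit definable choice functions.

**Theorem 2 (Decidability).** *Fix an $n$-wide architecture. There is an algorithm for Problem 1, with oracle access to rational approximations of $\theta$, whose answer for $h_\theta$ is correct whenever it halts. There is also a set $\mathcal G\subseteq\mathbb R^D$, with null complement, such that the following hold.*

*(a) For $\theta\in\mathcal G$, the algorithm halts on every instance of dimension at most $n$.*

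*(b) For $\theta\in\mathcal G$ and each such instance, there is $\varepsilon>0$ such that every controller $h$ with $\sup\|h-h_\theta\|<\varepsilon$ has the same answer as $h_\theta$.*

*(c) The computable points of $\mathcal G$ are dense in $\mathbb R^D$. For these weights, Problem 1 in dimension at most $n$ is decidable without an oracle.*

*(d) For each instance of dimension at most $n$ and each bounded box with nonempty interior, the algorithm halts on all but an $O(2^{-b})$ fraction of the points of $2^{-b}\mathbb Z^D$ in the box. The constant depends on the architecture, the instance and the box.*

*Proof.* We can test whether $X_0$ meets $U$, in which case every controller is unsafe. Assume that it does not. Compute the sets $S_k$ and a compact rational box $Y\supseteq g(X)$.

*Safety certificates.* Such a certificate for $h$ is a rational $\varepsilon>0$ and a rational polynomial map $f$ such that

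- no bad run satisfies $\|u(t)-f(g(x(t)))\|\le\varepsilon$ for all $t$;
- $\|h-f\|<\varepsilon$ on $Y$.

It clearly implies that $h$ is safe. Conversely, let $h$ be safe. For some rational $\varepsilon>0$, no bad run satisfies $\|u(t)-h(g(x(t)))\|\le2\varepsilon$ for all $t$. Otherwise, since $X$ is compact and $X_0,\Delta,U$ are closed, a sequence of such runs with $\varepsilon\to0$ would have a subsequence converging to a bad run of $h$. The Weierstrass approximation theorem now supplies $f$.

*Violation certificates.* Such a certificate for $h$ consists of $k$, rational polynomials $P_1,\dots,P_m,Q_1,\dots,Q_{m'}$, and a rational affine map $\varphi:[-1,1]^m\to\mathbb R^{kp}$ such that

- $\{P=0,\ Q_1>0,\dots,Q_{m'}>0\}\subseteq S_k$;
- each $Q_j\circ\Gamma_h\circ\varphi$ is positive on the cube;
- each $P_j\circ\Gamma_h\circ\varphi$ is positive on the face $\xi_j=1$ and negative on the face $\xi_j=-1$.

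By the Poincaré–Miranda theorem, the last condition forces $P\circ\Gamma_h\circ\varphi$ to have a zero. Hence $h$ is unsafe. When $m=0$, the cube is a point.

For the converse, cover each $S_k$ by pieces as in Lemma 2. Let $B_I$ be the union of the finitely many resulting sets $B_M$, where $I$ denotes the instance. By Theorem 1, $B_I$ is null. Suppose that $\theta\notin B_I$ and that $h=h_\theta$ is unsafe. Then $\Gamma_h(y^*)$ lies in one of the pieces for some $y^*$, and $(P\circ\Gamma_h)'(y^*)$ has a right inverse $R$. For $\varphi(\xi)=y^*+\delta R\xi$, we have

$$P\circ\Gamma_h\circ\varphi(\xi)=\delta\xi+O(\delta^2).$$

All the required inequalities hold for small $\delta>0$. They are strict, so they survive a rational approximation of $\varphi$.

*The algorithm.* Each certificate asserts a sentence of real arithmetic that does not involve $h$, together with finitely many strict inequalities on compact boxes. The sentence is decidable. The set of $\theta$ for which $h_\theta$ satisfies the inequalities is open, and interval arithmetic enumerates rational open boxes whose union is this set.

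The algorithm enumerates these boxes for all certificates whose sentence is true. It halts on finding a box that contains $\theta$, and answers according to the type of certificate. Its halting set $H_I$ is open and contains the complement of $B_I$.

Let $\mathcal G=\bigcap_I H_I$, over the countably many instances of dimension at most $n$. This proves (a). A certificate for $h_\theta$ remains valid for every controller uniformly close to $h_\theta$, which proves (b).

For (c), the instances of dimension at most $n$ can be listed effectively as $I_1,I_2,\dots$, because their defining conditions are decidable in real arithmetic. Start with any closed rational box with nonempty interior. At stage $j$, search for a closed rational subbox with nonempty interior and diameter at most $2^{-j}$, contained in an enumerated box of $H_{I_j}$. The search succeeds because $H_{I_j}$ is dense. The nested boxes converge to a computable point of $\mathcal G$.

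For (d), the null definable set $B_I$ is a finite union of non-open cells. On each such cell, some coordinate is a function of the preceding ones. So the cell contains only $O(2^{b(D-1)})$ of the $\Theta(2^{bD})$ grid points in the box. ∎

**Remark.** Theorem 1 needs some lower bound on the width that grows with $n$. Suppose that $N_1\le n<p$. Let $v$ range over the unit sphere of $\mathbb R^{N_1+1}\subseteq\mathbb R^p$, and impose $y_i=iv$ and $u_1=\dots=u_k$. This set is $n$-causal, and its dimension $N_1+q$ is less than $kq$ for large $k$. Yet every network meets it, because some such $v$ lies in the kernel of the first weight matrix.

### 3.2 DNNs with a single hidden layer

Take $p=q=1$. The general case follows by using only the first input and the first output. With one hidden layer, the values $h_\theta(0),\dots,h_\theta(D)$ are rational functions of the $D$ quantities $c_0,c_\nu,e^{w_\nu},e^{b_\nu}$. They therefore satisfy a nonzero polynomial identity that does not depend on $\theta$. So the conclusion of Theorem 1 fails at every width, even for $n=0$.

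This failure has a computational consequence. The *zero problem* asks whether a given expression, built from rational numbers using $+$, $\times$ and $x\mapsto2^x$, has value zero. It is decidable under Schanuel's conjecture [15]. We know of no unconditional algorithm.

**Proposition 1.** *Let $h(y)=c_0+\sum_{\nu=1}^Nc_\nu\sigma(w_\nu y+b_\nu)$ with $N\ge1$. Assume that $c_\nu,w_\nu\ne0$ for $1\le\nu\le N$, and that $w_\nu/w_\eta$ is irrational for $\nu\ne\eta$. Then the zero problem reduces to Problem 1 for $h$, on instances of dimension one.*

*Proof.* Since $\sigma(-a)=1-\sigma(a)$, we may assume that all $w_\nu>0$. Put $A_\nu=e^{-b_\nu}$ and $B_\nu(t)=e^{-w_\nu t}$. For integers $j\ge0$, we have $h(jt)=\Psi_j(c,A,B(t))$, where

$$\Psi_j(c,A,B)=c_0+\sum_\nu\frac{c_\nu}{1+A_\nu B_\nu^j}.$$

At $B=B(1)$, a linear relation among the partial derivatives of $\Psi_j$, valid for all $j$, takes the following form after rescaling its coefficients:

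$$\gamma_0+\sum_\nu\left[\frac{\gamma_\nu}{1+A_\nu B_\nu^j}+(\gamma'_\nu+\gamma''_\nu j)\frac{A_\nu B_\nu^j}{(1+A_\nu B_\nu^j)^2}\right]=0.$$

For large $j$, the left side equals

$$\gamma_0+\sum_\nu\gamma_\nu+\sum_\nu\sum_{l\ge1}(-A_\nu)^l\bigl(\gamma_\nu-l(\gamma'_\nu+\gamma''_\nu j)\bigr)e^{-lw_\nu j}.$$

The rates $lw_\nu$ are distinct and form a discrete set. Comparing terms in order of decay shows that all coefficients of the relation vanish.

Hence, for some $J$, the rational map $(\Psi_0,\dots,\Psi_J)$ is an immersion at $(c,A,B(1))$. It is injective on a compact rational box around that point, and its inverse on the image of the box is continuous and semialgebraic. So there is a rational $\delta>0$ such that, for $|t|\le\delta$, the number

$$e^{-w_1t}=B_1(1+t)/B_1(1)$$

is a fixed continuous semialgebraic function of the values $h(j)$ and $h(j(1+t))$, $0\le j\le J$. A plant can therefore compute it exactly by querying $h$.

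Fix a positive integer $r$ with $t^*=\ln2/(rw_1)\le\delta$. The plant has one uncertain initial variable $t\in[0,\delta]$. It computes $e^{-w_1t}$ and continues only if the $r$th power of this number is $1/2$, that is, only if $t=t^*$. Given an expression, compute a positive integer $R$ bounding the absolute values of all its subexpressions. For $|x|\le R$,

$$2^x=\bigl(e^{-w_1t^*x/R}\bigr)^{-rR}.$$

The plant can thus evaluate the expression, using a program counter and one bounded register for each intermediate value. Each instruction is a continuous semialgebraic function on a compact domain, so $\Delta$ is closed and single-valued. Let $U$ consist of the states in which the program has ended with result zero. Then $h$ is unsafe exactly when the expression vanishes. The construction uses only finitely many rational constants that depend on $h$, so the reduction is computable. ∎

## 4 Transversality Using Differential Algebra

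This section proves Theorem 1. Section 4.1 moves the problem to a field of functions of the weights. Section 4.2 bounds the number of linear relations among the top neurons. Section 4.3 shows that a failure of transversality contradicts this analysis.

Suppose throughout that $B_M$ has positive measure. By cell decomposition, it contains an open set. By definable choice and analytic cell decomposition, there are analytic functions $y_1(\theta),\dots,y_k(\theta)$ that witness $\theta\in B_M$ for all $\theta$ near some point $\theta^0$.

Let $K$ be the fraction field of the ring of real-analytic germs at $\theta^0$. We regard the weights, the coordinates of the $y_i$, and those of $u_i=h_\theta(y_i)$ as elements of $K$. The $y_i$ are distinct. Write $\operatorname{td}$ for transcendence degree. A semialgebraic set has the same dimension as its Zariski closure, so causality gives

$$\operatorname{td}\bigl(\mathbb R(y_1,u_1,\dots,u_{j-1},y_j)/\mathbb R\bigr)\le n+(j-1)q\qquad(1\le j\le k).\tag{1}$$

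### 4.1 Sigmoids and differential forms

Let $\Omega$ be the space of Kähler differentials of $K$ over $\mathbb R$. Recall that, in characteristic zero, elements are algebraically independent over the base field exactly when their differentials are linearly independent. For an analytic germ $a$, put

$$\omega(a)=\frac{d(e^a)}{e^a}-da\in\Omega.$$

This form need not vanish, because $d$ respects only algebraic relations. The map $\omega$ is $\mathbb Q$-linear and vanishes on $\mathbb R$. For $s=\sigma(a)$, the quadratic differential equation used in [12] becomes

$$ds=s(1-s)\,\frac{d(e^a)}{e^a}=s(1-s)\bigl(da+\omega(a)\bigr).\tag{2}$$

We need Ax's theorem [1] in the form that its proof provides, so we recall his argument.

**Lemma 3 (Ax).** *Let $a_1,\dots,a_r$ be analytic germs that are $\mathbb Q$-linearly independent modulo $\mathbb R$. Then $\omega(a_1),\dots,\omega(a_r),d\theta_1,\dots,d\theta_D$ are linearly independent over $K$. In particular,*

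$$\operatorname{td}\bigl(\mathbb R(\theta,a_1,e^{a_1},\dots,a_r,e^{a_r})/\mathbb R\bigr)\ge D+r.$$

*Proof.* Each derivation $\partial=\partial/\partial\theta_l$ defines a linear functional on $\Omega$. These functionals kill the $\omega(a_j)$ and are dual to the $d\theta_l$. So any linear relation involves only the $\omega(a_j)$. Take a relation $\sum f_j\omega(a_j)=0$ with the fewest nonzero terms and with one coefficient equal to $1$.

The Lie derivative $f\,dv\mapsto(\partial f)\,dv+f\,d(\partial v)$ kills each $\omega(a_j)$. It therefore yields the shorter relation $\sum(\partial f_j)\omega(a_j)=0$. Hence all $\partial f_j$ vanish, and all $f_j$ are real.

Write the $f_j$ as integer combinations of $\mathbb Q$-linearly independent reals $\gamma_l$. The relation becomes $\sum\gamma_l\,dV_l/V_l=dv$, where the $V_l$ are monomials in the $e^{a_j}$, at least one of them with nonzero exponent vector. In characteristic zero, such an identity with $\mathbb Q$-linearly independent constants forces every $V_l$ to be algebraic over the base field [17, Proposition 4]. Thus every $V_l$ is constant. A nontrivial integer combination of the $a_j$ is then constant, a contradiction. ∎

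### 4.2 Counting relations among neurons

Number the hidden neurons layer by layer, and put $\theta_\nu=(w_\nu,b_\nu)$. We refer to the evaluation at $y_i$ as *call* $i$. Let $a_{i\nu}$ be the preactivation of neuron $\nu$ in call $i$, and put $E_{i\nu}=e^{a_{i\nu}}$ and $s_{i\nu}=\sigma(a_{i\nu})$. Each of $E_{i\nu}$ and $s_{i\nu}$ is a rational function of the other.

The plant can create arbitrarily many linear relations in the first layer, for example by querying midpoints of earlier queries. We show that it can create at most $n$ in the top layer.

Order the pairs $(i,\nu)$ lexicographically, and let $\Pi$ be an initial segment. For some $j\ge0$, it consists of the *complete* calls $1,\dots,j$ and possibly a proper part of call $j+1$. Let $\Pi^{\rm top}$ be the set of its pairs with $\nu$ a top neuron. Define

$$A=\mathbb R+\operatorname{span}_{\mathbb Q}\{a_{i\nu}:(i,\nu)\in\Pi\setminus\Pi^{\rm top}\},$$

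$$\Lambda=\Bigl\{\alpha\in\mathbb Q^{\Pi^{\rm top}}:\ \sum\alpha_{i\nu}a_{i\nu}\in A\Bigr\},\qquad\rho=\dim_{\mathbb Q}\Lambda.$$

Write $K\Lambda$ for the $K$-span of $\Lambda$. For $\lambda=(\lambda_1,\dots,\lambda_j)\in(K^q)^j$, define $\mu(\lambda)\in K^{\Pi^{\rm top}}$ by

$$\mu(\lambda)_{i\nu}=\begin{cases}(\lambda_i\cdot c_\nu)\,s_{i\nu}(1-s_{i\nu}),&i\le j,\\ 0,&i=j+1.\end{cases}$$

These are the values that backpropagation of $\lambda$ assigns to the top neurons.

**Proposition 2.** *For every initial segment $\Pi$, we have $\rho\le n$, and $\mu(\lambda)\notin K\Lambda$ for all $\lambda\ne0$.*

*Proof.* We use induction on $|\Pi|$, the empty segment being trivial. Adding a pair either adds one top coordinate or enlarges $A$ by at most one dimension. In both cases, $\rho$ grows by at most one. So the induction hypothesis gives

$$\rho\le n+1.\tag{3}$$

We derive both conclusions from (3).

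**Step 1: a bound on algebraic dependence.** We build a tower of subfields of $K$, adding one neuron at a time for all calls at once. A bar denotes relative algebraic closure in $K$.

Let $F_0$ be the relative algebraic closure of the field generated over $\mathbb R$ by the $y_i$ of the calls that meet $\Pi$ and the $u_i$ of the complete calls. By (1), $\operatorname{td}(F_0/\mathbb R)\le n+jq$. Put $A_0=\mathbb R$. For each lower neuron $\nu$ in turn, let

$$F_\nu=\overline{F_{\nu-1}\bigl(\theta_\nu,\ E_{i\nu}:(i,\nu)\in\Pi\bigr)},\qquad A_\nu=A_{\nu-1}+\operatorname{span}_{\mathbb Q}\{a_{i\nu}:(i,\nu)\in\Pi\}.$$

The inputs of neuron $\nu$ lie in $F_{\nu-1}$. By induction, $F_\nu$ contains the elements of $A_\nu$ and their exponentials.

Let $r_\nu=\dim_{\mathbb Q}A_\nu/A_{\nu-1}$. Choose $r_\nu$ integer combinations of the $a_{i\nu}$ that form a basis of the group they generate modulo $A_{\nu-1}$. Let $Z=(Z_1,\dots,Z_{r_\nu})$ be their exponentials. Then

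$$E_{i\nu}=\gamma_iZ^{\epsilon_i},\qquad\gamma_i\in F_{\nu-1}^\times,\quad\epsilon_i\in\mathbb Z^{r_\nu}.\tag{4}$$

So $F_\nu$ is algebraic over $F_{\nu-1}(\theta_\nu,Z)$. With $|\cdot|$ denoting the number of entries of a tuple, this gives

$$d_\nu:=|\theta_\nu|+r_\nu-\operatorname{td}(F_\nu/F_{\nu-1})\ge0.$$

Put $d_{\rm low}=\sum d_\nu$, and let $F$ be the last of these fields. Let $\theta'$ consist of the remaining parameters, those of the top neurons and of the output layer. Define

$$F'=F(\theta'),\qquad F''=F'\bigl(E_{i\nu}:(i,\nu)\in\Pi^{\rm top}\bigr),$$

$$d_{\rm par}=|\theta'|-\operatorname{td}(F'/F),\qquad d_{\rm top}=|\Pi^{\rm top}|-jq-\operatorname{td}(F''/F').$$

Clearly $d_{\rm par}\ge0$. Any $q$ of the vectors $c_\nu$ are linearly independent over $K$, since their entries are distinct coordinate functions. So in each complete call, the equation $\sum_\nu c_\nu s_{i\nu}=u_i-c_0$ imposes $q$ independent affine conditions over $F'$. That call contributes at most $N_\ell-q$ to $\operatorname{td}(F''/F')$. Hence $d_{\rm top}\ge0$.

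Adding transcendence degrees along the tower gives

$$\operatorname{td}(F''/\mathbb R)\le n+D+\sum r_\nu+|\Pi^{\rm top}|-d_{\rm low}-d_{\rm par}-d_{\rm top}.$$

On the other hand, $F''$ contains $\theta$, all preactivations in $\Pi$, and their exponentials. Modulo $\mathbb R$, these preactivations span a $\mathbb Q$-space of dimension $\sum r_\nu+|\Pi^{\rm top}|-\rho$. Lemma 3 therefore yields

$$d_{\rm low}+d_{\rm par}+d_{\rm top}\le n+\rho.\tag{5}$$

**Step 2: clean neurons.** Call a lower neuron *clean* if $d_\nu=0$. For such a neuron, the entries of $\theta_\nu$ and $Z$ are algebraically independent over $F_{\nu-1}$. By (3) and (5), $d_{\rm low}+d_{\rm par}\le2n+1$. Every lower layer has at least $2n+2$ neurons, so it has at least $d_{\rm par}+1$ clean ones.

We claim that, for a clean neuron $\nu$,

$$\text{the elements } s_{i\nu},\ (i,\nu)\in\Pi,\text{ are linearly independent over }F_{\nu-1}.\tag{6}$$

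We argue by induction on the layer. The input vectors $v_i$ of $\nu$ in these calls are distinct. In the first layer, they are the $y_i$. In a later layer, they are separated by any clean neuron of the preceding layer, by (6) for that neuron.

Suppose that $i\ne i'$ and $\beta a_{i\nu}+\beta'a_{i'\nu}\in A_{\nu-1}$, with $\beta,\beta'\in\mathbb Q$. Then

$$w_\nu\cdot(\beta v_i+\beta'v_{i'})+(\beta+\beta')b_\nu\in F_{\nu-1}.$$

Algebraic independence of $\theta_\nu$ gives $\beta+\beta'=0$ and $\beta(v_i-v_{i'})=0$, so $\beta=\beta'=0$. For the same reason, $a_{i\nu}\notin A_{\nu-1}$. Thus the exponent vectors $\epsilon_i$ in (4) are nonzero and pairwise non-parallel.

It follows that the Laurent polynomials $1+\gamma_iZ^{\epsilon_i}$ are non-units and pairwise coprime. Indeed, the Newton polytope of a common factor is a Minkowski summand of two non-parallel segments, so it is a point. Therefore each of the functions

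$$s_{i\nu}=1-\frac{1}{1+\gamma_iZ^{\epsilon_i}}$$

has a pole along a divisor where the others have none. This proves (6).

**Step 3: $\rho\le d_{\rm par}$.** Suppose instead that $\alpha^1,\dots,\alpha^r\in\Lambda$ are linearly independent, with $r=d_{\rm par}+1$. Since $A\subseteq F$, each $\alpha^t$ gives an affine equation over $F$ satisfied by $\theta'$. For a top neuron $\nu$ and a neuron $\eta$ in layer $\ell-1$, the coefficient of the weight $w_{\nu\eta}$ in this equation is $\sum_i\alpha^t_{i\nu}s_{i\eta}$. We show that the $r$ coefficient vectors are linearly independent. This implies $d_{\rm par}\ge r$, a contradiction.

For $\eta$ in layer $\ell-1$, let $R_\eta$ be the space of $f\in K^r$ such that

$$\sum_i\Bigl(\sum_tf_t\alpha^t_{i\nu}\Bigr)s_{i\eta'}=0$$

for all top $\nu$ and all $\eta'\le\eta$ in that layer. For the first $\eta$ in the layer, put $R_{\eta-1}=K^r$.

The space $R_{\eta-1}$ is defined over $F_{\eta-1}$. If it is nonzero, it contains a nonzero $f$ with entries in that field. Independent rational vectors stay independent over $K$, so $\sum_tf_t\alpha^t\ne0$. If $\eta$ is clean, (6) now shows that $f\notin R_\eta$. So the dimension drops at each clean neuron until it reaches zero. The layer has at least $r$ clean neurons, so the last of these spaces is zero, as required.

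Combining $\rho\le d_{\rm par}$ with (5) gives

$$d_{\rm top}\le n.\tag{7}$$

**Step 4: $\mu(\lambda)\notin K\Lambda$.** Suppose that $\mu(\lambda)\in K\Lambda$ and that $\lambda_i\ne0$ for some $i\le j$. Write $\mu(\lambda)=\sum_{t=1}^\rho f_t\alpha^t$ in a basis of $\Lambda$.

Let $J$ be the set of top neurons with $\lambda_i\cdot c_\nu=0$. Then $|J|\le q-1$, and $\lambda_i$ lies in a subspace of dimension $q-|J|$ defined over $F'$. Rescale $\lambda$ and $f$ so that one coordinate of $\lambda_i$, in a basis of this subspace over $F'$, equals $1$. Then

$$\operatorname{td}\bigl(F'(\lambda_i,f)/F'\bigr)\le q-|J|-1+\rho.$$

For $\nu\notin J$, the equation

$$s_{i\nu}(1-s_{i\nu})=\frac{\sum_tf_t\alpha^t_{i\nu}}{\lambda_i\cdot c_\nu}$$

makes $s_{i\nu}$ algebraic over $F'(\lambda_i,f)$. The neurons in $J$ add at most $|J|$ to the transcendence degree. So call $i$ contributes at most $\rho+q-1$ to $\operatorname{td}(F''/F')$, where Step 1 allowed $N_\ell-q$. By (3) and Definition 2,

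$$d_{\rm top}\ge N_\ell-2q+1-\rho\ge N_\ell-2q-n\ge n+1.$$

This contradicts (7).

**Step 5: $\rho\le n$.** The Kähler differentials of $F''$ over $F'$ form a space of dimension $\operatorname{td}(F''/F')$. It is spanned by the forms $dE_{i\nu}/E_{i\nu}$ with $(i,\nu)\in\Pi^{\rm top}$. These forms satisfy two families of relations.

For an integer vector $\alpha\in\Lambda$, the product $\prod E_{i\nu}^{\alpha_{i\nu}}$ lies in $F$. Hence

$$\sum\alpha_{i\nu}\,dE_{i\nu}/E_{i\nu}=0.$$

For a complete call, $u_i$ and the output weights lie in $F'$. Hence

$$\sum_\nu c_\nu s_{i\nu}(1-s_{i\nu})\,dE_{i\nu}/E_{i\nu}=0.$$

Over $K$, the coefficient vectors of the first family span $K\Lambda$, and those of the second span the image of $\mu$. By Step 4, $\mu$ is injective and its image meets $K\Lambda$ only in zero. So there are $\rho+jq$ independent relations, and

$$\operatorname{td}(F''/F')\le|\Pi^{\rm top}|-\rho-jq.$$

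This says that $\rho\le d_{\rm top}$. By (7), $\rho\le n$, which completes the induction. ∎

### 4.3 Proof of Theorem 1

Let $\Pi$ consist of all pairs, and put $z=(y_1,u_1,\dots,y_k,u_k)$. The matrix $(P\circ\Gamma_{h_\theta})'(y)$ has rank less than $m$ near $\theta^0$, and hence over $K$. Choose a nonzero $\gamma\in K^m$ in its left kernel, and put

$$\lambda_i=\sum_l\gamma_l\frac{\partial P_l}{\partial u_i}(z)\in K^q.$$

The kernel condition says that

$$\sum_l\gamma_l\frac{\partial P_l}{\partial y_i}(z)=-\lambda_i^\top h_\theta'(y_i).$$

The gradients of the $P_l$ at $z$ are independent, so $\lambda\ne0$. Differentiating the identities $P_l(z)=0$ in $\Omega$ and combining them with coefficients $\gamma_l$ gives

$$\sum_i\lambda_i\cdot\bigl(du_i-h_\theta'(y_i)\,dy_i\bigr)=0.\tag{8}$$

Now apply (2) layer by layer. Modulo the span of $d\theta_1,\dots,d\theta_D$, we obtain

$$du_i-h_\theta'(y_i)\,dy_i\equiv\sum_\nu G_{i\nu}\,\omega(a_{i\nu}),$$

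where $G_{i\nu}\in K^q$, and $G_{i\nu}=c_\nu s_{i\nu}(1-s_{i\nu})$ for top neurons. So (8) becomes

$$\sum_{i,\nu}(\lambda_i\cdot G_{i\nu})\,\omega(a_{i\nu})\equiv0.$$

Expand the preactivations in a $\mathbb Q$-basis modulo $\mathbb R$ and apply Lemma 3. It shows that $(\lambda_i\cdot G_{i\nu})_{i,\nu}$ is a $K$-linear combination of rational vectors $\alpha$ with $\sum\alpha_{i\nu}a_{i\nu}\in\mathbb R$. The top coordinates of each such $\alpha$ form an element of $\Lambda$. Hence $\mu(\lambda)\in K\Lambda$, contradicting Proposition 2. Therefore $B_M$ is null. ∎

## 5 Case Study Applications

This section compares our hypotheses with the two case studies of [12]. The proofs allow the rational coefficients of instances to be replaced by any fixed countable subfield of $\mathbb R$ with computable arithmetic and order. The set $\mathcal G$ then depends on that field.

The quadrotor model consists of double integrators driven by one of eight actions. When the action and the planner's velocity are held between samples, the update is polynomial over $\mathbb Q(\tan0.1)$. This field has computable arithmetic and order, since $\tan 0.1$ is computable and transcendental. The initial set has dimension $n=2$. Selecting the largest of eight scores depends only on seven differences, so we may take $q=7$, with ties resolved nondeterministically. Definition 2 then requires hidden layers of widths at least $6$ and $19$. The network in [12] has two hidden layers of width $20$. Theorem 2 thus applies to almost all weights of that architecture, for every horizon and every closed semialgebraic unsafe set checked at the sampling times.

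Mountain Car is not covered, because its plant contains a cosine and its controller has a nonlinear output layer.

## 6 Comparison with Other Decidability Results

Most work on smooth activations avoids borderline instances. $\delta$-decision procedures [9] may give either answer near the boundary. Quasi-decision procedures [8] are guaranteed to terminate on robust inputs. Bournez, Cohen and Wurm [4] determine the complexity of a version with a promised gap. Theorem 2 needs no promise and leaves the specification unchanged: it proves that almost every $n$-wide network makes all instances of dimension at most $n$ robust to changes of the controller. Without a bound on the horizon, reachability is undecidable for ReLU controllers even with trivial plants [18].

The closest results in method come from model theory. Macintyre and Wilkie [15] use Schanuel's conjecture to certify existential sentences through nonsingular solutions, and our algorithm follows that outline. Bays, Kirby and Wilkie [2] derive a Schanuel property for generic powers from Ax's theorem. Jones and Servi [13] use it to prove unconditional decidability of the real field with a generic computable power function. The idea of replacing Schanuel's conjecture by a generic parameter comes from these two papers. Miller [16] obtains decidable theories from generic functions chosen in infinite-dimensional classes.

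The decidability results in [13, 15, 16] concern full first-order theories, whereas ours concerns a class of existential statements. The new difficulty here is that genericity alone does not suffice, as Proposition 1 shows. One must also prove that the plant cannot extract the exponentials hidden inside the network. Proposition 2 does this.

Two further ingredients have precedents. Comparing transcendence degree with linear dimension is the predimension method that goes back to Hrushovski [10]. Separating sigmoids by their poles is familiar from work on network identifiability [7, 20]. In our setting the query points may depend on the weights and on earlier outputs, which is why we apply this argument only to clean neurons.

## 7 Conclusion and Future Work

This paper proved that, for almost all weights of an $n$-wide sigmoid or tanh network, Problem 1 is decidable from approximations of the weights on all instances of dimension at most $n$, without Schanuel's conjecture. For a network in isolation, one hidden layer was the case that could be decided unconditionally [12]. In closed loop with generic weights, one hidden layer exposes the exponential function to the plant, and a sufficiently wide deep network does not.

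Several questions remain open. A version of Theorem 1 without the causality bound, for suitably wide networks, would allow continuous disturbances at every step. Open unsafe sets need a different approach, because they can express Lipschitz bounds on the controller, which are not stable under uniform perturbation. Plants with transcendental dynamics are also outside our results. Finally, we do not claim that $\mathcal G$ contains any rational vector. An explicit constant in Theorem 2(d) would show how many random bits per weight suffice for a given instance.
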